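\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kde}{\mathrm{kde}}
\newcommand{\Vb}{\overline{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Mini-Batch Gradient Flow Drifting:\\
Exactly One $f$-Divergence Never Drifts the Wrong Way}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient Flow Drifting assigns a velocity field to each $f$-divergence. These fields are positive multiples of one another, so they agree on the direction in which a sample should move. We show that the agreement is lost after averaging over mini-batches, and we determine which divergence keeps the correct direction. For every batch size $n\ge2$, exactly one $f$-divergence, up to scale, has a mean field that never opposes a monotone likelihood ratio. It is $\KL(p\,\|\,\frac{p+q}{2})$, whose estimator is a single softmax over the pooled batch. We then quantify the errors of the others. In a high-dimensional limit, the mean flow learns the data covariance if and only if the density-ratio weight of the divergence is bell-shaped. The $\chi^2$ flow multiplies the covariance by $(n-2)/n$ and the reverse KL flow by $n/(n-2)$. Their mixture, which was proposed to prevent both collapse and blurring, is bistable between the two errors. On a spherical target at fixed bandwidth, the mixture is repelled from the data even with exponentially large batches, whereas the pooled softmax converges with one sample from each distribution.
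\end{abstract}

\section{Introduction}

A Drifting Model~\cite{deng} trains a one-step generator by moving its samples along a kernel field that compares the generated distribution $q$ with the data distribution $p$. Cao, Wei and Liu~\cite{cao} place it in a family, \emph{Gradient Flow Drifting}, with one field for each $f$-divergence:
\begin{equation}\label{eq:intro}
-\nabla f'\Big(\frac{q_\kde}{p_\kde}\Big)=w\Big(\frac{q_\kde}{p_\kde}\Big)\big(\nabla\log p_\kde-\nabla\log q_\kde\big),\qquad w(u)=uf''(u).
\end{equation}
They recommend a mixture of reverse KL and $\chi^2$, with weight $w(u)=\alpha/u+\beta u$, as a remedy for both mode collapse and mode blurring.

In~\eqref{eq:intro}, the divergence changes the speed at each point and nothing else. In training, however, both factors are estimated from the same mini-batch and are correlated. The mean of their product can point in a new direction. We therefore ask: \emph{which divergences still move samples the right way after averaging over mini-batches?}

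\paragraph{Our key observation.} For $w_*(u)=u/(1+u)^2$, the two separate normalizations in the estimator merge into one. For data samples $Y_j$ and generated samples $X_i$, the batch field becomes
\begin{equation}\label{eq:pooled}
\frac{\sum_{i,j}k(x,X_i)\,k(x,Y_j)\,(Y_j-X_i)}{\big(\sum_ik(x,X_i)+\sum_jk(x,Y_j)\big)^2}.
\end{equation}
The denominator does not depend on which samples are real. Hence the mean field is an antisymmetric pair interaction, as the population field is. Our results show that this weight is exceptional and measure the cost of using another.
\begin{enumerate}[leftmargin=*,nosep]
\item \textbf{Uniqueness.} If $dp/dq$ increases along a direction, the drift should not point against that direction. Every population field passes this test. At any fixed batch size $n\ge2$, only multiples of $w_*$ pass it; even forward KL fails (Theorem~\ref{thm:unique}).
\item \textbf{A criterion for learning covariances.} In high dimension, the mean flow reduces to a matrix equation. It converges to the data covariance exactly when $w$ is nondecreasing up to $u=1$ and nonincreasing afterwards (Theorems~\ref{thm:limit} and~\ref{thm:bell}).
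\item \textbf{Mixing inherits both failures.} The weight $\alpha/u+\beta u$ has the opposite shape. The balanced mixture shrinks a generator that starts too narrow and inflates one that starts too wide, once the total variance of the data exceeds $n-1$ squared bandwidths (Theorem~\ref{thm:mix}). At narrower bandwidths these errors become arbitrarily large (Theorem~\ref{thm:repel}).
\end{enumerate}

The estimator~\eqref{eq:pooled} is not new. It is Algorithm~2 of~\cite{deng} with only the row normalization retained. Wang~\cite[Remark~2.1]{wang} notes that this normalization multiplies the field by a positive factor, which preserves its direction and zeros. That holds for each batch. Our contribution concerns the average over batches, where the factor determines the direction.

\section{Related Work}

\paragraph{Drifting Models.} Deng et al.~\cite{deng} observe that antisymmetry in $(p,q)$ makes the target stationary, and they write the population field in pair form. We use both ideas. Later work studies population identifiability~\cite{lee,esteban} and convergence rates~\cite{steph}. Gretton et al.~\cite{gretton} show that~\eqref{eq:intro}, applied to particles, differs from the Wasserstein gradient of the smoothed divergence. Our proofs use no gradient-flow structure.

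\paragraph{Mini-batch bias.} The closest work is that of Zhang et al.~\cite{abc}, who compute the pointwise $O(1/n)$ bias of each softmax centroid and reduce it to $O(1/n^2)$. Wang~\cite{wang} studies batch bias and masking for a different family, built from powers of the densities. We give an exact classification over all $f$-divergences at each fixed $n$ and follow the bias through the dynamics. Bellemare et al.~\cite{cramer} showed earlier, for Wasserstein losses, that biased sample gradients can lead to a wrong minimizer.

\paragraph{$f$-divergence minimization.} The choice of $f$ as a rescaling of one vector field appears in~\cite{mono,cao,wangyu}. The divergence $\KL(p\,\|\,\frac{p+q}2)$ is the \emph{K-divergence} of Lin~\cite{lin}. The symmetry behind~\eqref{eq:pooled} is related to the exchangeability of labels used in nearest-neighbor two-sample tests~\cite{schilling}.

\paragraph{Kernels in high dimension.} Expanding a kernel around concentrated distances is a standard technique~\cite{elkaroui}. Our Lyapunov function is a multiple of the Gaussian Bhattacharyya distance, also called the S-divergence~\cite{sra}.

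\section{Preliminaries}

\subsection{Notation}

All measures are compactly supported probability measures on $\R^d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the order on symmetric matrices.

Kernels have the form $k(x,y)=\varphi(x-y)$, where $\varphi$ is continuous and positive and $|z|\varphi(z)\to0$ as $|z|\to\infty$. This includes the Gaussian kernel $k_h(x,y)=e^{-|x-y|^2/2h^2}$ and the Laplace kernel.

\subsection{Gradient Flow Drifting}

Let $f\in C^2(0,\infty)$ with $f''>0$ and $f(1)=0$, and let $D_f(q\|p)=\int p\,f(q/p)$. The \emph{weight} of $f$ is $w(u)=uf''(u)$. As in~\cite{cao}, forward KL means $f(u)=u\log u$, reverse KL means $f(u)=-\log u$, and $\chi^2$ means $f(u)=\frac12(u-1)^2$. The K-divergence has $f_*(u)=\log\frac2{1+u}$ and weight $w_*$.

\begin{definition}[Population field]
With $p_\kde(x)=\int k(x,y)\,dp(y)$, set
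\[
V^f_{p,q}(x)=w\Big(\frac{q_\kde(x)}{p_\kde(x)}\Big)\left(\frac{\int y\,k(x,y)\,dp(y)}{p_\kde(x)}-\frac{\int y\,k(x,y)\,dq(y)}{q_\kde(x)}\right).
\]
\end{definition}

For the Gaussian kernel this is $h^2$ times~\eqref{eq:intro}. For $w\equiv1$ it is the field of~\cite{deng}.

\subsection{The Mean Mini-Batch Flow}

\begin{definition}[Mean field]
Let $\hat p$ and $\hat q$ be the empirical measures of independent samples $Y_1,\dots,Y_n\sim p$ and $X_1,\dots,X_n\sim q$. The \emph{mean field} at batch size $n$ is $\Vb^f_{p,q}(x)=\E\,V^f_{\hat p,\hat q}(x)$.
\end{definition}

The query $x$ is excluded from its own batch, as in~\cite{deng}. For a generator $G_\theta$ with law $q$, the expected gradient of the stop-gradient loss is $-2\E[(\partial_\theta G_\theta)^\top\Vb^f_{p,q}(G_\theta)]$. The mean field is thus the systematic part of the training signal.

For dynamics we use the Gaussian kernel, assume $w\in C^1$, and let samples move freely. The \emph{mean flow} is
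\begin{equation}\label{eq:flow}
\partial_tT_t=\Vb^f_{p,q_t}\circ T_t,\qquad T_0=\mathrm{id},\qquad q_t=(T_t)_\#q_0.
\end{equation}
This is a locally Lipschitz equation in $C(\mathbb B;\R^d)$, for any closed ball $\mathbb B$ containing the support of $q_0$. It has a unique solution, which continues while $T_t$ stays bounded. Each $T_t$ is $C^1$, being the flow map of a $C^1$ field. Dividing all coordinates by $h$ reduces to $h=1$.

\section{Method: Choosing the Divergence under Mini-Batching}

The argument has three parts.
\begin{itemize}[nosep,leftmargin=*]
\item \textbf{Foundation} (\ref{sec:found}): two properties shared by all population fields.
\item \textbf{Classification} (\ref{sec:unique}--\ref{sec:cov}): which divergences keep these properties, and which learn covariances.
\item \textbf{Instantiation} (\ref{sec:mix}--\ref{sec:pipe}): the mixed flow and the pooled estimator.
\end{itemize}
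Table~\ref{tab:main} collects the conclusions.

\begin{table}[t]
\centering
\caption{Mean mini-batch fields for $n\ge3$. The variance ratio is defined in Section~\ref{sec:cov}. The entry for the mixture refers to the setting of Theorem~\ref{thm:mix}(ii).}
\label{tab:main}
\begin{tabular}{@{}lllll@{}}
\toprule
Divergence & $w(u)$ & Every target stationary & Monotone, local & Variance ratio\\
\midrule
Forward KL & $1$ & yes & no & $1$\\
Reverse KL & $1/u$ & no & no & $n/(n-2)$\\
$\chi^2$ & $u$ & no & no & $(n-2)/n$\\
Balanced mixture & $(u+1/u)/2$ & yes & no & $\rho_-<1$ or $\rho_+>1$\\
K-divergence & $u/(1+u)^2$ & yes & yes & $1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Foundation: Monotonicity and Locality}\label{sec:found}

\begin{definition}\label{def:ml}
Consider a rule $(p,q)\mapsto V_{p,q}$.
\begin{enumerate}[nosep,label=(\roman*)]
\item It is \emph{monotone} if $e\cdot V_{p,q}\ge0$ on the support of $q$ whenever $\frac{dp}{dq}(y)=\phi(e\cdot y)$ for a unit vector $e$ and a nondecreasing $\phi:\R\to(0,\infty)$.
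\item It is \emph{local} if, for every measure $\nu$, every $x$ and all $\epsilon,\epsilon'\in(0,1)$,
\[
\lim_{|z|\to\infty}V_{(1-\epsilon)\nu+\epsilon\delta_z,\;(1-\epsilon')\nu+\epsilon'\delta_z}(x)=0.
\]
\end{enumerate}
\end{definition}

Monotonicity says that samples do not move away from the side on which the generator lacks mass. Locality says that a mode with the correct shape is not deformed merely because a very distant mode has the wrong mass.

\begin{proposition}[Population fields; proof in Appendix~\ref{app:pair}]\label{prop:pop}
For every $f$, the field $V^f$ is monotone and local.
\end{proposition}

\subsection{Uniqueness of the K-Divergence}\label{sec:unique}

\begin{proposition}[Pair representation; proof in Appendix~\ref{app:pair}]\label{prop:pair}
Let $n\ge1$ and $R_x=\sum_{i=2}^n\big(k(x,X_i)+k(x,Y_i)\big)$. Then
\begin{equation}\label{eq:pair}
\Vb^{f_*}_{p,q}(x)=\iint W_x(y,y')\,(y'-y)\,dq(y)\,dp(y'),\qquad
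W_x(y,y')=n^2\,\E\frac{k(x,y)k(x,y')}{(k(x,y)+k(x,y')+R_x)^2}.
\end{equation}
Moreover, $\Vb^{f_*}$ is monotone and local.
\end{proposition}

Our main result is the converse.

\begin{theorem}[Uniqueness; proof in Appendix~\ref{app:unique}]\label{thm:unique}
Fix the dimension $d\ge1$, the kernel $k$ and the batch size $n\ge2$.
\begin{enumerate}[nosep,label=(\roman*)]
\item The field $\Vb^f_{p,p}$ vanishes on the support of $p$ for every $p$ if and only if $w(u)=w(1/u)$ for all $u>0$.
\item The following are equivalent:
\begin{enumerate}[nosep,label=(\alph*)]
\item $\Vb^f$ is monotone;
\item $\Vb^f$ is local;
\item $w=cw_*$ for some $c>0$, that is, $D_f(q\|p)=c\,\KL(p\,\|\,\frac{p+q}2)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof tests the field on batches that contain one exceptional sample. In the variable $1/(1+u)$, these tests force $w/w_*$ to be invariant under the tent map of slope $n/(n-1)$. The map is expanding for every finite $n$, so its continuous invariant functions are constant. At $n=\infty$ the slope is $1$ and this rigidity disappears.

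\subsection{Covariance Dynamics in High Dimension}\label{sec:cov}

We next ask how much the failure of monotonicity affects learning. We take the Gaussian kernel with $h=1$ and data whose diameter is comparable to the bandwidth.

\begin{assumption}[Regular sequences and weights]\label{ass}
A sequence of pairs $(p,q_0)$, indexed by the dimension $d$, is \emph{regular} if it satisfies \textbf{H1} and \textbf{H2} with constants $C_0,\kappa$ independent of $d$. The weight is assumed to satisfy \textbf{H3}.
\begin{enumerate}[nosep,label=\textbf{H\arabic*.}]
\item Both measures are centered, are supported in $\{|x|\le C_0\}$, and satisfy the Poincar\'e inequality $\Var F\le\frac{C_0}d\E|\nabla F|^2$ for $F\in C^1$.
\item Both covariances are $\succeq\frac1{C_0d}I$, and $\tr\Cov(p)=\kappa$.
\item $w\in C^2$ and $\sup_{u>0}|uw'(u)/w(u)|<n-1$.
\end{enumerate}
\end{assumption}

Examples are uniform laws on spheres of fixed radius and on cubes of side $c/\sqrt d$, and their well-conditioned linear images, normalized to fix the trace. The two covariances need not commute. Every weight in Table~\ref{tab:main}, and every weight $\alpha/u+\beta u$, satisfies \textbf{H3} when $n\ge3$.

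Put $P=d\Cov(p)$ and $\omega(\ell)=w(e^\ell)$. For a symmetric matrix $S$, define
\[
\mu(S)=\frac{\tr(P-S)}{2d},\qquad
A(S)=\frac{n-1}n\,\omega(\mu)\,(P-S)-\frac1n\,\omega'(\mu)\,(P+S).
\]
The second term of $A$ comes from the correlation between the two factors in~\eqref{eq:intro}.

\begin{theorem}[Covariance equation; proof in Appendix~\ref{app:limit}]\label{thm:limit}
Under Assumption~\ref{ass}, the equation
\begin{equation}\label{eq:ode}
\dot S=A(S)S+SA(S),\qquad S_0=d\Cov(q_0),
\end{equation}
has a global solution. For each $\tau_1>0$ there is a constant $C$ such that, for all large $d$, the mean flow exists on $[0,\tau_1d]$ and
\[
\sup_{\tau\le\tau_1}\|d\Cov(q_{\tau d})-S_\tau\|\le Cd^{-1/2}.
\]
\end{theorem}

We say that the flow has \emph{variance ratio} $\rho$ if
\[
\lim_{\tau\to\infty}\limsup_{d\to\infty}\ d\,\|\Cov(q_{\tau d})-\rho\Cov(p)\|=0.
\]

\begin{theorem}[Bell-shaped weights; proof in Appendix~\ref{app:long}]\label{thm:bell}
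Under \textbf{H3}, the mean flow has variance ratio $1$ for every regular sequence if and only if $w$ is nondecreasing on $(0,1]$ and nonincreasing on $[1,\infty)$.
\end{theorem}

The K-divergence satisfies this condition. Forward KL, with its constant weight, is the boundary case.

\subsection{Mixed Gradient Flows}\label{sec:mix}

No weight $\alpha/u+\beta u$ is bell-shaped, so every mixture of reverse KL and $\chi^2$ fails on some regular sequence. By Theorem~\ref{thm:unique}(i), only the \emph{balanced mixture} $\alpha=\beta=\frac12$ keeps every target stationary, among convex mixtures. Even then the target can be repelling.

\begin{theorem}[Shrinkage, inflation and bistability; proof in Appendix~\ref{app:long}]\label{thm:mix}
Let $n\ge3$ and take a regular sequence.
\begin{enumerate}[nosep,label=(\roman*)]
\item The variance ratio is $(n-2)/n$ for $\chi^2$ and $n/(n-2)$ for reverse KL.
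\item Let $\kappa>n-1$. The equation
\begin{equation}\label{eq:cw}
\tanh\frac{\kappa(1-\rho)}2=(n-1)\,\frac{1-\rho}{1+\rho}
\end{equation}
has exactly three positive solutions $\rho_-<1<\rho_+$. For any fixed $\delta>0$, the balanced mixture has variance ratio $\rho_-$ if $\Cov(q_0)\preceq(1-\delta)\Cov(p)$, and $\rho_+$ if $\Cov(q_0)\succeq(1+\delta)\Cov(p)$. As $\kappa\to\infty$, we have $\rho_-\to(n-2)/n$ and $\rho_+\to n/(n-2)$.
\end{enumerate}
\end{theorem}

A narrow generator has $q_\kde>p_\kde$ at its samples, so the $\chi^2$ term dominates and keeps it narrow. A wide generator activates the reverse KL term, which keeps it wide. For large $\kappa$ the mixture therefore acquires the whole bias of one component, and the initialization decides which.

\subsection{Training Pipeline}\label{sec:pipe}

The K-divergence requires one change to the velocity step of the algorithm in~\cite{cao}. Compute a single softmax of $\log k(x,\cdot)$ over the pooled batch, excluding the query. Call the resulting weights $a_j^+$ for data and $a_i^-$ for generated samples, and return
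\[
\Big(\sum_ia_i^-\Big)\sum_ja_j^+Y_j-\Big(\sum_ja_j^+\Big)\sum_ia_i^-X_i.
\]
This equals~\eqref{eq:pooled}. The proof of Proposition~\ref{prop:pair} does not need equal batch sizes, so this estimator remains monotone and local in the mean when the two sizes differ.

\section{An Exactly Solvable Benchmark}\label{sec:bench}

The errors in Theorem~\ref{thm:mix} have order $1/n$ because the kernel is wide. To treat every bandwidth and dimension, let $p$ and $q_0$ be uniform on centered spheres of radii $\sigma>0$ and $s_0>0$. Put $\kappa=\sigma^2/h^2$. By orthogonal symmetry, the mean flow keeps $q_t$ uniform on a sphere. Its radius solves a scalar equation $\dot s=v(s)$, with no approximation.

\begin{theorem}[Convergence; proof in Appendix~\ref{app:sphere}]\label{thm:attract}
For all $d,h,\sigma,s_0$, the radius converges to $\sigma$ under the mean flow of the K-divergence with any $n\ge1$. The same holds for forward KL with any $n\ge2$, and for the population flow of any $f$.
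\end{theorem}

\begin{theorem}[Collapse and explosion; proof in Appendix~\ref{app:sphere}]\label{thm:repel}
Consider the mean flow of the balanced mixture.
\begin{enumerate}[nosep,label=(\roman*)]
\item Let $L\ge2$ and suppose that
\[
1+\log n\le\frac{\min(d,\kappa^2/d)}{100L^6}.
\]
Then $v(s)$ has the sign of $s-\sigma$ on $[\sigma/L,L\sigma]$. Every solution with $s_0\ne\sigma$ eventually stays outside this interval.
\item Suppose that $\kappa\ge60n\sqrt d$. If $s_0>\sigma$, the radius becomes infinite in finite time. If $s_0<\sigma$, then eventually $s_t/\sigma<12n\sqrt d/\kappa$.
\end{enumerate}
\end{theorem}

For coordinates of unit variance ($\sigma^2=d$) and fixed $h$ and $L$, part~(i) covers all $n\le e^{cd}$ when $d$ is large, with $c=c(h,L)>0$. The population flow of the mixture converges, so the failure is caused by mini-batching. The same batches suffice for the K-divergence and for forward KL.

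\section{Conclusion and Discussion}

The divergences of Gradient Flow Drifting share their directions and equilibria at the population level, but their mean mini-batch fields do not. A symmetric weight keeps the target stationary, and a bell-shaped weight learns high-dimensional covariances. Only the K-divergence preserves monotonicity or locality. This gives a mathematical reason for the joint row normalization in the original Drifting Model.

\paragraph{Limitations.} The dynamical results concern the mean flow of free samples, with the query excluded from its batch. They do not cover neural parameterizations, finite step sizes, clipping or column normalization, and they do not contradict the two-dimensional experiments of~\cite{cao}. The proof of Theorem~\ref{thm:repel}(ii) uses batches of probability $e^{-O(n)}$, which a short run may not encounter. Monotonicity is a statement about direction; we do not claim that it implies convergence to every target.

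\paragraph{Future work.} We do not know whether Theorem~\ref{thm:attract} extends to every symmetric bell-shaped weight. It would also be useful to know whether some form of column normalization preserves monotonicity.

\appendix
\section*{Appendix}

For a query $x$, write $Z_X=\sum_ik(x,X_i)$ and $\bar X=\sum_ik(x,X_i)X_i/Z_X$, and define $Z_Y,\bar Y$ in the same way. The batch field is then $w(Z_X/Z_Y)(\bar Y-\bar X)$.

\section{Pair Representations}\label{app:pair}

We use the symmetrization from the proof of Chebyshev's association inequality. If $W\ge0$ is symmetric and $dp/dq=\phi(e\cdot y)$ with $\phi$ nondecreasing, then
\begin{equation}\label{eq:cheb}
\iint W\,e\cdot(y'-y)\,dq(y)\,dp(y')=\frac12\iint W\,(e\cdot y'-e\cdot y)\big(\phi(e\cdot y')-\phi(e\cdot y)\big)\,dq(y)\,dq(y')\ge0.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:pop}]
The vector $V^f_{p,q}(x)$ is a positive multiple of $\iint k(x,y)k(x,y')(y'-y)\,dq(y)\,dp(y')$, so~\eqref{eq:cheb} gives monotonicity. In the locality limit, $k(x,z)(1+|z|)\to0$. Both centroids therefore tend to the centroid of $\nu$, while the weight tends to $w\big(\frac{1-\epsilon'}{1-\epsilon}\big)$.
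\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Since $w_*(Z_X/Z_Y)=Z_XZ_Y/(Z_X+Z_Y)^2$, the batch field is~\eqref{eq:pooled}. Its $n^2$ terms have the same expectation, which gives~\eqref{eq:pair}. The function $W_x$ depends on $p$ and $q$, but it is always positive and symmetric. Thus~\eqref{eq:cheb} gives monotonicity.

For locality, expand $q\otimes p$ into four parts. The parts $\nu\otimes\nu$ and $\delta_z\otimes\delta_z$ contribute zero by antisymmetry. In the other two, the integrand has norm at most $n^2k(x,z)|z-y|/k(x,y)$. This tends to zero uniformly for $y$ in the support of $\nu$.
\end{proof}

\section{Uniqueness}\label{app:unique}

Define a continuous function $g$ on $(0,1)$ by $w(u)=w_*(u)\,g\big(\frac1{1+u}\big)$. Equivalently,
\begin{equation}\label{eq:g}
w(a/b)=\frac{ab}{(a+b)^2}\,g\Big(\frac b{a+b}\Big).
\end{equation}
The symmetry $w(u)=w(1/u)$ becomes $g(y)=g(1-y)$. For $i,j\ge1$, let
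\[
G_{i,j}[\nu](x)=\E\big[w(Z_X/Z_Y)(\bar Y-\bar X)\big],
\]
where $X_1,\dots,X_i$ and $Y_1,\dots,Y_j$ are all drawn independently from $\nu$.

\begin{lemma}[One exceptional sample]\label{lem:one}
If $G_{i,j}[\nu](x)=0$ for all $\nu$ and $x$, then $g(1-i/Z)=g(j/Z)$ for every $Z>i+j-1$.
\end{lemma}

\begin{proof}
Let $r>0$ with $r\ne1$. Since $\varphi$ is continuous, positive and vanishes at infinity, there are points $z_0\ne z_1$ with $k(x,z_1)/k(x,z_0)=r$. For $\nu=(1-\epsilon)\delta_{z_0}+\epsilon\delta_{z_1}$, the vector $G_{i,j}[\nu](x)$ is a polynomial in $\epsilon$. The batch with all samples at $z_0$ contributes zero. The linear coefficient therefore comes from batches with exactly one sample at $z_1$, and equals
\[
\left[\frac{j}{j-1+r}\,w\Big(\frac i{j-1+r}\Big)-\frac i{i-1+r}\,w\Big(\frac{i-1+r}j\Big)\right]r\,(z_1-z_0).
\]
With $Z=i+j-1+r$, formula~\eqref{eq:g} turns the bracket into $ijZ^{-2}[g(1-i/Z)-g(j/Z)]$. It must vanish. The case $r=1$ follows by continuity.
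\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
\textbf{Step 1: Removing the support restriction.} Suppose $\Vb^f$ is monotone, let $p,q,e,\phi$ be as in Definition~\ref{def:ml}, and let $x$ be arbitrary. Apply monotonicity to $q_\eta=(1-\eta)q+\eta\delta_x$ and $dp_\eta\propto\phi(e\cdot y)\,dq_\eta$. As $\eta\to0$, these measures converge in total variation, and the batch field is bounded on compact sets. Hence $e\cdot\Vb^f_{p,q}(x)\ge0$. The same argument extends the vanishing in~(i) to every $x$.

\medskip\noindent\textbf{Step 2: Symmetry.} If $w(u)=w(1/u)$, exchanging the two batches reverses the batch field, so $\Vb^f_{p,p}=0$. Conversely, suppose $G_{n,n}\equiv0$. Lemma~\ref{lem:one} gives $g(y)=g(1-y)$ for $0<y<n/(2n-1)$, and hence for all $y\in(0,1)$. This proves~(i).

\medskip\noindent\textbf{Step 3: Sending one sample to infinity.} Proposition~\ref{prop:pair} shows that (c) implies (a) and (b). Now assume (a) or (b). Fix $\nu$ and $x$. For $0<\epsilon<\frac12$, let
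\[
\Pi_z(\epsilon)=\Vb^f_{p,q}(x),\qquad p=(1-2\epsilon)\nu+2\epsilon\delta_z,\quad q=(1-\epsilon)\nu+\epsilon\delta_z.
\]
This is a polynomial of degree at most $2n$ with constant term $G_{n,n}[\nu](x)$. Under (b), it tends to zero pointwise as $|z|\to\infty$, so all its coefficients tend to zero. Under (a), the pair $(\nu,\nu)$ satisfies the monotonicity hypothesis in every direction. In both cases $G_{n,n}\equiv0$, and $w$ is symmetric by Step~2.

Let $H(z)$ be the expected batch field when one data sample equals $z$ and the other $2n-1$ samples have law $\nu$. By symmetry, placing one generated sample at $z$ instead gives $-H(z)$. Therefore
\[
\Pi_z'(0)=2nH(z)-nH(z)=nH(z).
\]
Since $n\ge2$, the remaining data samples keep $Z_Y$ bounded below. Since also $k(x,z)(1+|z|)\to0$, we have $H(z)\to G_{n,n-1}[\nu](x)$ as $|z|\to\infty$.

Under (b), this limit is zero. Under (a), take $z=te$ for a unit vector $e$ and large $t$. Then $dp/dq$ equals $\frac{1-2\epsilon}{1-\epsilon}$ on the support of $\nu$ and $2$ at $z$, so it is nondecreasing along $e$. Thus $e\cdot\Pi_z(\epsilon)\ge0$, which gives $e\cdot H(te)\ge0$. Letting $t\to\infty$ yields $e\cdot G_{n,n-1}[\nu](x)\ge0$ for every $e$. In both cases $G_{n,n-1}\equiv0$.

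\medskip\noindent\textbf{Step 4: The tent map.} Put $\lambda=n/(n-1)\in(1,2]$. Apply Lemma~\ref{lem:one} with $(i,j)=(n,n-1)$ and $y=(n-1)/Z$. Together with symmetry, it gives
\[
g(y)=g(1-\lambda y)=g(\lambda y)\qquad\text{for }0<y<\tfrac12.
\]
Hence $g\circ\Theta=g$ on $(0,1)\setminus\{\frac12\}$, where $\Theta(y)=\lambda\min(y,1-y)$.

Let $I\subset(0,1)$ be an open interval. If $I$ omits $\frac12$, then $\Theta(I)$ is an open subinterval of $(0,1)$ that is $\lambda$ times longer. This cannot continue forever, so some iterate of $I$ contains $\frac12$. It follows that $g$ takes the value $g(\frac12)$ in $I$. Since $I$ is arbitrary and $g$ is continuous, $g$ equals a constant $c>0$. Thus $f''=cf_*''$, and $f-cf_*$ is a multiple of $u-1$, which does not affect $D_f$.
\end{proof}

\section{The Covariance Equation}\label{app:limit}

Constants in this appendix and the next do not depend on $d$.

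\subsection{Global Bounds}

Let $\gamma=\omega'/\omega$ and $\Gamma=\frac{n-1+\gamma}{n-1-\gamma}$. By \textbf{H3}, the function $\Gamma$ lies between two positive constants, and
\[
A(S)=\frac{\omega\,(n-1-\gamma)}n\,(P-\Gamma S),
\]
with the scalar functions evaluated at $\mu(S)$. Change time by $d\vartheta/d\tau=\omega(n-1-\gamma)/n>0$. While $S$ is positive definite, $U=S^{-1}$ satisfies $dU/d\vartheta=-PU-UP+2\Gamma I$. For $\vartheta\ge\vartheta_0$, this gives
\[
U_\vartheta=e^{-(\vartheta-\vartheta_0)P}U_{\vartheta_0}e^{-(\vartheta-\vartheta_0)P}+2\int_{\vartheta_0}^\vartheta\Gamma(\mu_r)\,e^{-2(\vartheta-r)P}\,dr.
\]
Consequently, if $U_{\vartheta_0}\succeq z_0P^{-1}$ and $\Gamma(\mu_r)\ge z$ on $[\vartheta_0,\vartheta]$, then
\begin{equation}\label{eq:compare}
U_\vartheta\succeq\big[zI+(z_0-z)e^{-2(\vartheta-\vartheta_0)P}\big]P^{-1}.
\end{equation}
The same holds with all three inequalities reversed.

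By \textbf{H1} and \textbf{H2}, the eigenvalues of $P$ and $S_0$ lie in $[C_0^{-1},C_0]$. Thus~\eqref{eq:compare} gives $C^{-1}I\preceq S\preceq CI$ at all times. The solution is global, $\mu$ is bounded, and $d\vartheta/d\tau$ lies between two positive constants.

\subsection{Expansion of the Mean Field}

\begin{lemma}\label{lem:expand}
Let $p,q$ be supported in $\{|x|\le R\}$ and satisfy the Poincar\'e inequality with constant $R/d$. Suppose $p$ is centered and $q$ has mean $m$ with $|m|\le d^{-1/2}$. Put $S=d\Cov(q)$. Uniformly for $|x|\le R$,
\[
\Vb^f_{p,q}(x)=-\omega(\mu(S))\,m+O(d^{-1}),\qquad
d\,\nabla\Vb^f_{p,q}(x)=A(S)+O(d^{-1/2}+d|m|^2).
\]
The errors are in Euclidean and operator norm, with constants depending only on $R,n,w$.
\end{lemma}

\begin{proof}
Let $\ell_i=x\cdot X_i-|X_i|^2/2$ and $\ell_j'=x\cdot Y_j-|Y_j|^2/2$. The normalized kernel weights are the softmaxes of these two vectors. Put $\Delta=\log\sum_ie^{\ell_i}-\log\sum_je^{\ell_j'}$, and let $C_X,C_Y$ be the covariance matrices of the batches under these weights. The batch field and its Jacobian are
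\begin{equation}\label{eq:jac}
\omega(\Delta)(\bar Y-\bar X)\qquad\text{and}\qquad\omega(\Delta)(C_Y-C_X)-\omega'(\Delta)(\bar Y-\bar X)(\bar Y-\bar X)^\top.
\end{equation}
Fix a unit vector $e$ and set
\[
\zeta=\sum_i\Big|\ell_i+\frac{\tr S}{2d}\Big|+\sum_j\Big|\ell'_j+\frac{\tr P}{2d}\Big|,\qquad \xi=\sum_i|e\cdot X_i|+\sum_j|e\cdot Y_j|.
\]
The Poincar\'e inequality gives $\Var\ell_i=O(1/d)$, and $\E\ell_i=-\tr S/(2d)+O(|m|)$. The same estimates hold for $\ell_j'$ with $P$ in place of $S$, so $\E\zeta^2=O(1/d)$. Applying the inequality first to $e\cdot y$ and then to $(e\cdot y)^2$ gives $\E\xi^4=O(1/d^2)$.

All logits are bounded. Hence each softmax weight is $1/n+O(\zeta)$, and $\omega(\Delta)$, $\omega'(\Delta)$ differ from $\omega(\mu)$, $\omega'(\mu)$ by $O(\zeta)$. Make these replacements in~\eqref{eq:jac}. By Cauchy--Schwarz, the expected $e$-component of the field changes by $O(\E\zeta\xi)=O(d^{-1})$. The expected quadratic form of the Jacobian at $e$ changes by $O(\E\zeta\xi^2)=O(d^{-3/2})$. With uniform weights,
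\begin{gather*}
\E(\bar Y-\bar X)=-m,\qquad \E(C_Y-C_X)=\frac{n-1}{nd}(P-S),\\
\E(\bar Y-\bar X)(\bar Y-\bar X)^\top=\frac{P+S}{nd}+mm^\top.
\end{gather*}
The Jacobian is symmetric, so taking the supremum over $e$ proves both estimates.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

Let $J_\tau$ solve $\dot J=A(S_\tau)J$ with $J_0=I$. Then $S_\tau=J_\tau S_0J_\tau^\top$, and $\|J_\tau\|\le C_1$ on $[0,\tau_1]$. Let $\mathbb B=\{|z|\le C_0\}$, let $m_t$ be the mean of $q_t$, and define
\[
\mathcal E(\tau)=\sup_{z\in\mathbb B}\|\nabla T_{\tau d}(z)-J_\tau\|.
\]
Work on the maximal initial subinterval of $[0,\tau_1]$ on which the flow exists, $\mathcal E\le1$ and $|m_{\tau d}|\le d^{-1/2}$. There $T_{\tau d}$ is $(C_1+1)$-Lipschitz on $\mathbb B$. Its image lies in a centered ball of fixed radius, and $q_{\tau d}$ has Poincar\'e constant at most $(C_1+1)^2C_0/d$. Lemma~\ref{lem:expand} therefore applies.

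Integrating its first estimate against $q_t$ gives $\dot m_t=-\omega\,m_t+O(1/d)$, where $\omega$ is bounded below. Since $m_0=0$, we obtain $|m_t|\le C/d$.

For a unit vector $e$, the Poincar\'e inequality for $q_0$ shows that $e\cdot(T_{\tau d}(z)-J_\tau z)$ has standard deviation at most $\mathcal E\sqrt{C_0/d}$. The triangle inequality for standard deviations then gives
\begin{equation}\label{eq:coverr}
\|d\Cov(q_{\tau d})-S_\tau\|\le C\mathcal E(\tau).
\end{equation}
The map $A$ is Lipschitz on bounded sets in operator norm, uniformly in $d$. By the second estimate of the lemma,
\[
\partial_\tau\nabla T_{\tau d}=\big[A(S_\tau)+O(\mathcal E+d^{-1/2})\big]\nabla T_{\tau d}.
\]
Gronwall's inequality gives $\mathcal E\le Cd^{-1/2}$. For large $d$, both conditions defining the subinterval hold strictly and $T_{\tau d}$ stays bounded. The subinterval is thus all of $[0,\tau_1]$, and~\eqref{eq:coverr} completes the proof. \qed

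\section{Long-Time Behavior of the Covariance}\label{app:long}

For a regular sequence, define
\[
\underline z=\liminf_{\vartheta\to\infty}\inf_d\Gamma(\mu_\vartheta),\qquad \overline z=\limsup_{\vartheta\to\infty}\sup_d\Gamma(\mu_\vartheta).
\]
By~\eqref{eq:compare}, for each $\eta>0$ and all sufficiently large times, uniformly in $d$,
\begin{equation}\label{eq:forget}
(\underline z-\eta)P^{-1}\preceq S^{-1}\preceq(\overline z+\eta)P^{-1}.
\end{equation}
In particular, if $\underline z=\overline z=z$, then Theorem~\ref{thm:limit} shows that the variance ratio is $1/z$.

\begin{proof}[Proof of Theorem~\ref{thm:bell}]
The shape condition says that $\mu\,\omega'(\mu)\le0$ for every real $\mu$.

\medskip\noindent\textbf{Sufficiency.} Let $\mathcal B=2\log\det\frac{P+S}2-\log\det P-\log\det S$. Along~\eqref{eq:ode},
\begin{align*}
\dot{\mathcal B}&=\tr\big[(2(P+S)^{-1}-S^{-1})(AS+SA)\big]=2\tr\big[A\,(S-P)(P+S)^{-1}\big]\\
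&=-\frac{2(n-1)}n\,\omega(\mu)\tr\big[(P-S)^2(P+S)^{-1}\big]+\frac{4d}n\,\mu\,\omega'(\mu)\le-c\,\|P-S\|_F^2.
\end{align*}
The eigenvalues $\lambda_i$ of $P^{-1/2}SP^{-1/2}$ lie in a fixed compact subset of $(0,\infty)$, and $\mathcal B=\sum_i\log\frac{(1+\lambda_i)^2}{4\lambda_i}$. Hence $\mathcal B$ is bounded above and below by constant multiples of $\|P-S\|_F^2$. It follows that
\[
\mu_\tau^2\le\frac{\|P-S_\tau\|_F^2}{4d}\le Ce^{-c\tau}.
\]
Since $\omega'(0)=0$, we have $\Gamma(0)=1$, and so $\underline z=\overline z=1$.

\medskip\noindent\textbf{Necessity.} Suppose $\mu_0\omega'(\mu_0)>0$. For large $\kappa$, take $p$ and $q_0$ uniform on spheres with squared radii $\kappa$ and $\kappa-2\mu_0$. Then $P=\kappa I$ and $S=(\kappa-2\mu)I$, and~\eqref{eq:ode} becomes
\[
\dot\mu=\frac2n(\kappa-2\mu)\big[(\kappa-\mu)\omega'(\mu)-(n-1)\mu\,\omega(\mu)\big].
\]
For large $\kappa$, the right side at $\mu_0$ has the sign of $\mu_0$. Solutions of a scalar autonomous equation are monotone, so $|\mu_\tau|\ge|\mu_0|$ for all $\tau$. By Theorem~\ref{thm:limit}, the variance ratio is not $1$.
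\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
(i) For $\chi^2$ we have $\gamma\equiv1$ and $\Gamma\equiv n/(n-2)$. For reverse KL we have $\gamma\equiv-1$ and $\Gamma\equiv(n-2)/n$. Apply~\eqref{eq:forget}.

(ii) Here $\gamma=\tanh$, so $\Gamma$ is increasing. For $z>0$, put $\mu=\frac\kappa2(1-1/z)$ and $\Psi(z)=\Gamma(\mu)$. We have $\frac{z-1}{z+1}=\frac\mu{\kappa-\mu}$ and $\frac{\Psi-1}{\Psi+1}=\frac{\tanh\mu}{n-1}$. Thus the fixed points of $\Psi$ are the reciprocals of the solutions of~\eqref{eq:cw}, and $\Psi(z)-z$ has the sign of
\[
\mu\,\big(\kappa-\Phi(\mu)\big),\qquad\text{where }\Phi(\mu)=\mu+(n-1)\mu\coth\mu.
\]
The function $\Phi$ is strictly convex, tends to infinity at both ends, and has $\Phi(0)=n-1<\kappa$. It therefore equals $\kappa$ at exactly one negative and one positive point. The positive point is less than $\kappa/n$, so both correspond to values $z>0$. Hence $\Psi$ has exactly three fixed points $z_-<1<z_+$, and
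\[
\Psi(z)>z\ \text{ on }(0,z_-)\cup(1,z_+),\qquad\Psi(z)<z\ \text{ on }(z_-,1)\cup(z_+,\infty).
\]
Set $\rho_\mp=1/z_\pm$. As $\kappa\to\infty$, the two roots of $\Phi=\kappa$ tend to $\pm\infty$, which gives the stated limits.

If $S^{-1}\succeq zP^{-1}$, then $\Gamma(\mu(S))\ge\Psi(z)$, and likewise with both inequalities reversed. By~\eqref{eq:forget},
\begin{equation}\label{eq:squeeze}
\underline z\ge\Psi(\underline z),\qquad\overline z\le\Psi(\overline z).
\end{equation}
Suppose $S_0\preceq(1-\delta)P$, and choose $z_0\in(1,z_+)$ with $z_0\le1/(1-\delta)$. Initially $\Gamma\ge\Psi(z_0)>z_0$. As long as $\Gamma\ge z_0$, estimate~\eqref{eq:compare} gives $S^{-1}\succeq z_0P^{-1}$ and hence $\Gamma\ge\Psi(z_0)$. By continuity this holds at all times, so $\underline z>1$. Now~\eqref{eq:squeeze} forces $\underline z\ge z_+\ge\overline z$.

If $S_0\succeq(1+\delta)P$, the same argument with $z_0\in(z_-,1)$ and reversed inequalities gives $\overline z<1$. Then~\eqref{eq:squeeze} forces $\overline z\le z_-\le\underline z$.
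\end{proof}

\section{Spherical Targets}\label{app:sphere}

Set $h=1$, so that $\kappa=\sigma^2$. Let $t,t_1,\dots,t_n$ be independent copies of the first coordinate of a uniform point on the unit sphere. For $z\ge0$, put
\[
Z=\sum_ie^{zt_i},\qquad\pi_i=e^{zt_i}/Z,\qquad\langle t\rangle_z=\sum_i\pi_it_i.
\]
Define
\[
M(z)=\E e^{zt},\qquad N(z)=\E[n/Z],\qquad a=M'/M,\qquad b=N'/N.
\]

\subsection{Proof of Theorem~\ref{thm:attract}}

It suffices to show that $v(s)$ has the sign of $\sigma-s$.

\emph{K-divergence.} We have $s\,v(s)=x\cdot\Vb^{f_*}_{p,q}(x)$ for $|x|=s$. Average this over the sphere $|x|=s$ and use~\eqref{eq:pair}. The law of $R_x$ is the same for all such $x$. We may therefore fix its value $R\ge0$, together with $y,y'$ satisfying $|y|=s\ne\sigma=|y'|$, and average over $x$ first.

Write $y'-y=2re$ with $r>0$ and $|e|=1$, and put $c=e\cdot(y+y')/2=(\sigma^2-s^2)/(4r)$. Decompose $x=x_\perp+\xi e$ and set $\zeta=\xi-c$. Then $k(x,y)=C_\perp e^{-(\zeta+r)^2/2}$ and $k(x,y')=C_\perp e^{-(\zeta-r)^2/2}$, where $C_\perp>0$ does not depend on $\xi$. Hence
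\[
\frac{k(x,y)k(x,y')}{(k(x,y)+k(x,y')+R)^2}=\Big(2\cosh(r\zeta)+\frac R{C_\perp}e^{(\zeta^2+r^2)/2}\Big)^{-2}=:\Omega(\zeta).
\]
The function $\Omega$ is even and strictly decreasing in $|\zeta|$. Since $x\cdot(y'-y)=2r\xi$, the two points $x_\perp\pm\xi e$ together contribute $2r\xi\,[\Omega(\xi-c)-\Omega(\xi+c)]$. For $\xi>0$ this has the sign of $c$, which is the sign of $\sigma-s$.

\emph{Forward KL.} Here $v(s)=\sigma\psi(s\sigma)-s\psi(s^2)$ with $\psi(z)=\E\langle t\rangle_z$. We have $\psi(0)=0$, and $\psi'=\E\Var_\pi(t)>0$ for $n\ge2$. This gives the required sign.

\emph{Population flow.} The velocity is a positive multiple of $\sigma a(s\sigma)-sa(s^2)$, where $a(0)=0$ and $a'>0$. \qed

\subsection{Estimates for the Mixed Field}

\begin{lemma}\label{lem:est}
Let $\Lambda=1+\log n$. For $z>0$, we have $|a(z)|,|b(z)|\le1$, and:
\begin{enumerate}[nosep,label=(\roman*)]
\item $(za)'\le2a$ and $a(z)\ge z/(z+d)$;
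\item $zb(z)\ge\log(N(z)/n)$ and $b'(z)\ge-\Lambda^2/z^2$;
\item $\log N(z)\ge-z\sqrt{2\log n/d}$ and $\log(N(z)/n)\ge z/(2\sqrt d)-3n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use two classical facts about $M(z)=\Gamma(d/2)(2/z)^{d/2-1}I_{d/2-1}(z)$, where $\Gamma$ now denotes Euler's function. It solves $M''+\frac{d-1}zM'=M$. It also equals $\prod_k(1+z^2/j_k^2)$, where the $j_k$ are the positive zeros of the Bessel function of order $d/2-1$~\cite[\S15.41]{watson}.

By the product formula, $a(z)/z=\sum_k2/(z^2+j_k^2)$ is decreasing. Thus $a'\le a/z$ and $(za)'\le2a$. Since $0\le a\le1$, the differential equation gives
\[
1-a\le1-a^2=a'+\frac{d-1}z\,a\le\frac dz\,a,
\]
which is the second claim.

(ii) Write $\E^*[\,\cdot\,]=\E[\,\cdot\,/Z]/\E[1/Z]$. Differentiation gives $b=-\E^*\langle t\rangle_z$, so $|b|\le1$, and $b'=\Var^*\langle t\rangle_z-\E^*\Var_\pi(t)$. Since $zt_i\le\log Z$, convexity of $y\log y$ gives
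\[
zb\ge\E^*\log(1/Z)\ge\log\E[1/Z].
\]
The function $(1+\log y)^2$ is concave on $[1,\infty)$, so
\[
z^2\Var_\pi(t)=\Var_\pi\big(\log(1/\pi)\big)\le\sum_i\pi_i\big(1+\log(1/\pi_i)\big)^2\le\Lambda^2.
\]

(iii) We have $N(z)\ge\E e^{-z\max_it_i}$. The product formula and $M''(0)=1/d$ give $M(z)\le e^{z^2/2d}$. Hence $\E\max_it_i\le\sqrt{2\log n/d}$, and Jensen's inequality proves the first bound.

Since $\E t^4\le3/d^2$, the Paley--Zygmund inequality and symmetry give $\Pr\big(t\le-\frac1{2\sqrt d}\big)\ge\frac3{32}$. Thus $N(z)\ge(3/32)^ne^{z/(2\sqrt d)}$. The second bound follows from $n\log\frac{32}3+\log n\le3n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:repel}}

\textbf{Step 1: An exact formula.} The batch field is $\frac12\nabla(Z_Y/Z_X-Z_X/Z_Y)$. Put $\mu=(\sigma^2-s^2)/2$. By independence, at $|x|=r$,
\[
\E[Z_X/Z_Y]=e^\mu M(rs)N(r\sigma),\qquad\E[Z_Y/Z_X]=e^{-\mu}M(r\sigma)N(rs).
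\]
Define $D(y,z)=ya(y)+zb(z)$ and $F(y,z)=M(y)N(z)D(y,z)$. Applying $r\partial_r$ at $r=s$ gives
\begin{equation}\label{eq:v}
2s\,v(s)=e^{-\mu}F(s\sigma,s^2)-e^\mu F(s^2,s\sigma).
\end{equation}
In particular, $v(\sigma)=0$. Also $v(s)=O(s)$ as $s\to0$, so the radius stays positive.

\medskip\noindent\textbf{Step 2: A sign criterion.} For $s\ne\sigma$, let $y_0<y_1$ be the numbers $s^2$ and $s\sigma$ in increasing order. Suppose that $D>0$ and $(\partial_y-\partial_z)\log F\le1+\eta$ on $[y_0,y_1]^2$, for some $\eta<\sigma/s$. Integrating along the antidiagonal gives
\begin{equation}\label{eq:anti}
\log\frac{F(y_1,y_0)}{F(y_0,y_1)}\le(1+\eta)(y_1-y_0)<\Big(1+\frac\sigma s\Big)(y_1-y_0)=2|\mu|.
\end{equation}
By~\eqref{eq:v}, $v(s)$ then has the sign of $s-\sigma$. Wherever $D>0$, Lemma~\ref{lem:est} gives
\begin{equation}\label{eq:dir}
(\partial_y-\partial_z)\log F\le1-b(z)+\frac{2a(y)-b(z)+\Lambda^2/z}{D(y,z)}.
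\end{equation}

\medskip\noindent\textbf{Step 3: Part (i).} Put $\theta=\min(1,\kappa/d)$. The hypothesis reads $100L^6\Lambda\le d\theta^2$, and $d\theta^2\le\kappa\theta$. Let $s/\sigma\in[1/L,L]$ and $y,z\in[y_0,y_1]$. Then $y,z\ge\kappa/L^2$ and $z\le Ly$. Using Lemma~\ref{lem:est}, we obtain
\[
a(y)\ge\frac\theta{2L^2},\qquad\frac\Lambda y,\ \frac\Lambda z\le\frac\theta{100L^4},\qquad-b(z)\le\sqrt{\frac{2\log n}d}+\frac{\log n}z\le\frac{0.15\,\theta}{L^3}.
\]
It follows that $D\ge ya(y)/2$, and that the numerator in~\eqref{eq:dir} is at most $(3+\Lambda)a(y)\le4\Lambda a(y)$. The fraction is therefore at most $8\Lambda/y$. Step~2 applies with
\[
\eta=\frac{0.15}{L^3}+\frac{0.08}{L^4}<\frac1L\le\frac\sigma s.
\]
This proves the sign claim. A solution that starts in the interval with $s_0\ne\sigma$ reaches an endpoint in finite time. The velocity points outward at both endpoints, so no solution enters from outside.

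\medskip\noindent\textbf{Step 4: Part (ii).} Put $\kappa_0=12n\sqrt d\le\kappa/5$. For $z\ge\kappa_0$, Lemma~\ref{lem:est} gives
\[
N(z)\ge1,\qquad b(z)\ge\frac1{4\sqrt d},\qquad zb(z)\ge3n\ge\Lambda^2.
\]
For $y,z\ge\kappa_0$, the right side of~\eqref{eq:dir} is thus at most $1-\frac1{4\sqrt d}+\frac2y\le1$. Step~2 applies with $\eta=0$ whenever $s^2\ge\kappa_0$.

Let $s\ge s_0>\sigma$. We have $2|\mu|-(y_1-y_0)=\sigma(s-\sigma)$ and $M\ge1$. By~\eqref{eq:v} and~\eqref{eq:anti},
\[
2s\,v(s)\ge e^{|\mu|}F(s\sigma,s^2)\big(1-e^{-\sigma(s-\sigma)}\big)\ge e^{(s^2-\sigma^2)/2}\,\frac{s^2}{4\sqrt d}\,\big(1-e^{-\sigma(s_0-\sigma)}\big).
\]
Hence $\int_{s_0}^\infty ds/v(s)<\infty$, which is explosion in finite time.

It remains to treat $s^2<\kappa_0\le s\sigma$. The bounds $M(z),N(z)\le e^z$ and $|a|,|b|\le1$ give $F(s\sigma,s^2)\le2s\sigma\,e^{s\sigma+s^2}$. On the other hand, $F(s^2,s\sigma)\ge s\sigma/(4\sqrt d)$. By~\eqref{eq:v}, $v(s)<0$ provided that
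\[
\kappa-2s^2-s\sigma>\log(8\sqrt d).
\]
Since $s^2<0.2\kappa$ and $s\sigma<0.45\kappa$, the left side exceeds $0.15\kappa\ge9\sqrt d$, so the inequality holds. Thus $v<0$ on all of $[\kappa_0/\sigma,\sigma)$, and every solution with $s_0<\sigma$ eventually satisfies $s_t/\sigma<\kappa_0/\kappa$. \qed

\end{document}
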